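# On Certifying the Minimum of the Largest Eigenvalue of a Symmetric Matrix

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fan and Nekooie gave a sufficient condition for the largest eigenvalue of an affine symmetric matrix family to be within $\epsilon$ of its infimum. Their condition is not necessary. We weaken it, keep it sufficient, and prove a converse. Let there be $m$ variables, let the current point have optimality gap $\delta$, and let $q$ eigenvalues lie within a fixed threshold of the largest. Given a bound on the distance to a minimizer, an explicit subspace of dimension at most $q(m+1)$ yields a lower bound on the minimum with error $O(\delta^2)$. A subspace of order $k$ yields error $O(\delta^{k+1})$, and this exponent is sharp. The constants depend on the problem, but no strict complementarity, nondegeneracy, uniqueness, or growth condition is assumed. The distance bound can be dropped if the minimizer is unique, or, for any finite infimum, after a preprocessing of the linear part of the family. Given the distance bound, we also obtain a test with a $q\times q$ multiplier that determines $\delta$ at every point, up to a factor depending only on that bound and the threshold.

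## 0. NOTATION

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean norm of a vector, spectral norm of a matrix |
| $\langle X,Y\rangle$, $\lVert X\rVert_F$ | $\operatorname{tr}X^TY$ and the associated norm |
| $X\succeq Y$ | $X-Y$ is positive semidefinite |
| $\mathcal D(\mathcal V)$ | Matrices $Z\succeq0$ with trace one and range in the subspace $\mathcal V$ |
| $L(h)$ | $\sum_{i=1}^m h_iA_i$ |
| $g(Z)$ | The vector $(\operatorname{tr}A_1Z,\dots,\operatorname{tr}A_mZ)^T$ |
| $\mathcal B$ | $\operatorname{span}\{I,A_1,\dots,A_m\}$ |
| $\lambda_{\mathcal V}(x)$ | Maximum of $v^TA(x)v$ over unit vectors $v\in\mathcal V$ |

## 1. INTRODUCTION

An algorithm for eigenvalue optimization needs a test that recognizes a nearly optimal point. Let $A_0,\dots,A_m$ be real symmetric $n\times n$ matrices, and let $\lambda_1(x)\ge\dots\ge\lambda_n(x)$ be the eigenvalues of $A(x)=A_0+L(x)$. We study such tests for the problem

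$$\lambda^*=\inf_{x\in\mathbb R^m}\lambda_1(x).\tag{1.1}$$

We assume throughout that $\lambda^*$ is finite, and write $\delta=\lambda_1(x)-\lambda^*$. The statement to be certified is $\delta\le\epsilon$.

The test of Fan and Nekooie [5, Theorem 2.1] uses the eigenvectors of $A(x)$ whose eigenvalues are within $\epsilon$ of $\lambda_1(x)$, a device that goes back to Cullum, Donath, and Wolfe [2]. If $\mathcal V$ is their span and some $Z\in\mathcal D(\mathcal V)$ has $g(Z)=0$, then $\delta\le\epsilon$. The converse is false. When $\dim\mathcal V=1$, for instance, the test is passed only at an exact minimizer.

Later work allows a residual $g(Z)\ne0$, as in the bundle methods of Helmberg and Rendl [7] and Oustry [10]. The closest converse known to us is the approximate complementarity principle of Ding, Yurtsever, Cevher, Tropp, and Udell [4]. For semidefinite programs with unique, strictly complementary solutions, they recover from the leading eigenvectors a multiplier whose infeasibility and suboptimality are $O(\sqrt\delta)$.

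A second line of work uses larger subspaces. Kangal, Meerbergen, Mengi, and Michiels [8] collect eigenvectors at several points. Garrigue and Stamm [6] and Stamm and Zeng [13] add derivatives of eigenvectors up to order $k$, and obtain Ritz value errors $O(r^{2k+2})$ at distance $r$. To turn this into a bound in $\delta$, one needs a growth condition, which may fail badly, as in the examples of Sturm [14]. For instance, let $A(x)$ be block diagonal with blocks

$$\begin{bmatrix}-x_{j+1}&x_j\\x_j&-1\end{bmatrix},\qquad j=1,\dots,m,\qquad x_{m+1}=0 .$$

At $x_j=s^{2^{j-1}}$ with $s$ small, the distance $r$ to the unique minimizer $0$ is of order $\delta^{2^{-m}}$. For $m\ge2$, an error of order $r^4$ is then not even $o(\delta)$.

We use subspaces of this second kind. Our main result, Theorem 2.1, shows that they certify an attained minimum with error $O(\delta^{k+1})$ *whatever the growth of the objective*, provided a bound on the distance to a minimizer is available. The proof approximates an optimal multiplier rather than the function $\lambda_1$. Directions along which $\lambda_1$ grows slowly annihilate that multiplier, so they drop out of the estimate.

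Section 2 states this result, removes the distance bound, and gives a descent step for the case in which the test fails. Section 3 gives bounds that do not depend on the conditioning of the problem. Section 4 shows that the exponent of Section 2 and the leading constant of Theorem 3.1 are best possible. The proofs are in the Appendix.

We rescale the variables once and for all so that

$$\|L(h)\|\le\|h\|\quad\text{for all }h.\tag{1.2}$$

It follows that $\|g(Z)\|\le\operatorname{tr}Z$ whenever $Z\succeq0$.

## 2. OPTIMALITY CONDITIONS

Fix any threshold $\gamma>0$. Given $x$, let $u_1,\dots,u_n$ be orthonormal eigenvectors of $A(x)$ for $\lambda_1(x),\dots,\lambda_n(x)$. Let $q$ be the number of eigenvalues that are at least $\lambda_1(x)-\gamma$. Put

$$U=[u_1\cdots u_q],\qquad S=\lambda_1(x)I-A(x),\qquad T=\sum_{j>q}\frac{u_ju_j^T}{\lambda_1(x)-\lambda_j(x)},$$

and define

$$\mathcal V_k=\operatorname{span}\{(TB)^ju:\ B\in\mathcal B,\ u\in\operatorname{range}U,\ 0\le j\le k\}.\tag{2.1}$$

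Since $TU=0$, the space $\mathcal V_1$ is spanned by the $q(m+1)$ columns of $[U\ \ TA_1U\ \cdots\ TA_mU]$. In general, expanding $(TB)^jU$ in the $m+1$ coefficients of $B$ gives a spanning set of at most $q\binom{m+k+1}{k}$ vectors. No separation between $\lambda_q(x)$ and $\lambda_{q+1}(x)$ is required, and the multiplicity at a solution need not be known.

**DEFINITION 2.1.** Let $k\ge0$ and $0<R\le\infty$. The *$\epsilon$-optimality condition of order $k$ and radius $R$* holds at $x$ if $\epsilon_k(x,R)\le\epsilon$, where

$$\epsilon_k(x,R)=\min_{Z\in\mathcal D(\mathcal V_k)}\ \operatorname{tr}SZ+R\|g(Z)\|$$

and $\infty\cdot0=0$. The radius $R$ is *admissible* if $R=\infty$, or if some minimizer of (1.1) is within distance $R$ of $x$.

The condition of [5] is the case $k=0$, $R=\infty$, $\gamma=\epsilon$. It implies ours for all $k$, all $R$, and all $\gamma\ge\epsilon$.

A finite admissible radius is often explicit. Suppose that $A_1,\dots,A_m$ are traceless and orthonormal, as can be arranged in the Lovász problem considered in [5]. If $\lambda_1(x+h)\le\lambda_1(x)$, then $S$ and $S-L(h)$ are positive semidefinite with equal traces. Hence any $R\ge\sqrt2\operatorname{tr}S$ is admissible.

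Every $Z$ of trace one satisfies

$$\operatorname{tr}[A(x+h)Z]=\lambda_1(x)-\operatorname{tr}SZ+g(Z)^Th.$$

For a function that is affine in each variable on a product of two convex sets, one of them compact, infimum and supremum may be exchanged [12]. Therefore

$$\lambda_1(x)-\epsilon_k(x,R)=\inf_{\|h\|\le R}\lambda_{\mathcal V_k}(x+h).\tag{2.2}$$

Thus the test is a convex eigenvalue problem with matrices of order $\dim\mathcal V_k$. The same argument on $\mathbb R^n$ gives the usual duality relation

$$\lambda^*=\max\{\operatorname{tr}A_0Z:\ Z\in\mathcal D(\mathbb R^n),\ g(Z)=0\}.\tag{2.3}$$

The following quantities enter the analysis but not the test. Fix a maximizer $WW^T$ of (2.3). Let $\sigma_1,\dots,\sigma_m$ be the singular values of the linear map $h\mapsto L(h)W$, with the Frobenius norm on its range. Let $\sigma$ be the least positive one, or $\sigma=\infty$ if the map is zero. The number $\kappa=(1+\sigma^{-2})^{1/2}$ is always finite and does not depend on $x$. Finally, let $\Gamma$ be any number with $\Gamma\ge\max\{\gamma,\lambda_1(x)-\lambda_n(x)\}$.

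**THEOREM 2.1.**

(a) *If the $\epsilon$-optimality condition holds at $x$ with some order and an admissible radius, then $\lambda_1(x)-\epsilon\le\lambda^*\le\lambda_1(x)$.*

(b) *Suppose that the infimum in (1.1) is attained, that $k\ge1$, and that $\tau=\kappa^2\Gamma\delta/\gamma^2<1$. Put $\eta=\tau^k\delta/(1-\tau)$. Then there is $Z\in\mathcal D(\mathcal V_k)$, of rank at most the number of columns of $W$, such that*

$$\operatorname{tr}SZ\le\delta+\eta,\qquad\|g(Z)\|\le\eta/\gamma .\tag{2.4}$$

*Consequently, for every finite admissible $R$,*

$$\delta\le\epsilon_k(x,R)\le\delta+\Bigl(1+\frac R\gamma\Bigr)\frac{\tau^k}{1-\tau}\,\delta .\tag{2.5}$$

For fixed $\gamma$ and $R$, and $x$ in a bounded set, (2.5) reads

$$\epsilon_k(x,R)=\delta+O(\delta^{k+1}).$$

So the condition is sufficient for $\delta\le\epsilon$, and it becomes necessary once $\epsilon$ is increased by $O(\epsilon^{k+1})$. Already for $k=1$, the errors in feasibility and objective value are $O(\delta^2)$, compared with $O(\sqrt\delta)$ on the smaller subspace used in [4].

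The next result concerns $R=\infty$. In this case the multiplier satisfies $g(Z)=0$ exactly, as in [5].

**THEOREM 2.2.** *Let $k\ge1$.*

(a) *If (1.1) has a unique minimizer, then $\delta\le\epsilon_k(x,\infty)\le\delta+O(\delta^{k+1})$ as $\delta\to0$.*

(b) *In general, whether or not the infimum is attained, there are subspaces $\mathcal E\subset\mathcal F\subset\mathbb R^n$ that depend only on $A_1,\dots,A_m$, have $\dim\mathcal E\le2m$, and have the following property. Let $\mathcal V_k'\subset\mathcal F$ be the space (2.1) formed at $x$ for the compression of the family to $\mathcal F$, and let*

$$\ell(x)=\inf_{y\in\mathbb R^m}\lambda_{\mathcal E+\mathcal V_k'}(y).$$

*Then $\ell(x)\le\lambda^*$ for every $x$, and $\lambda^*-\ell(x)=O(\delta^{k+1})$ as $\delta\to0$.*

Passing to $\mathcal F$ is facial reduction [1]. For traceless $A_1,\dots,A_m$ one has $\mathcal F=\mathbb R^n$. We make no claim about the cost of this preprocessing in general.

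When the condition of [5] fails, a descent direction is available. When ours fails, we also obtain a step length and a guaranteed decrease.

**THEOREM 2.3.** *Let $k\ge1$ and $t\ge0$, and suppose that $\lambda_{\mathcal V_k}(x+h)\le\lambda_1(x)-t$. Then*

$$\lambda_1(x+\theta h)\le\lambda_1(x)-\theta t,\qquad\text{where }\ \theta=\frac{\gamma}{\gamma+3\|h\|}.$$

By (2.2), failure of the condition supplies such an $h$ with $\|h\|\le R$ and $t>\epsilon$.

## 3. UNIFORM BOUNDS

Theorem 2.1(b) has two limitations. The constant $\kappa$ may be large, and $\mathcal V_1$ may be all of $\mathbb R^n$ when $q(m+1)\ge n$. We now give a test that avoids both, at the price of a constant factor. Its multiplier is $q\times q$.

For a symmetric $q\times q$ matrix $Q$, define the symmetric $m\times m$ matrix $H(Q)$ by

$$H(Q)_{ij}=\operatorname{tr}(QU^TA_iTA_jU).$$

Up to a factor 2, this is the curvature term of second order eigenvalue optimization [11]. For finite $R$, let $\mu$ be the minimum of

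$$\operatorname{tr}(SUQU^T)+\Bigl(1+\frac R\gamma\Bigr)\beta+R\,\|g(UQU^T)+2p\|\tag{3.1}$$

over $Q$, $p\in\mathbb R^m$, and $\beta\in\mathbb R$, subject to

$$Q\succeq0,\qquad\operatorname{tr}Q=1,\qquad\begin{bmatrix}H(Q)&p\\p^T&\beta\end{bmatrix}\succeq0.\tag{3.2}$$

This is a convex problem whose only data are $A(x)$, the products $A_iU$, and the parameters $\gamma$ and $R$. Its value plays the part that the squared Newton decrement plays for self-concordant functions [9].

**THEOREM 3.1.** *For every $x$ and every finite $R$,*

$$\epsilon_1(x,R)\le\mu\le\Bigl(1+\frac{2R+\mu}{\gamma}\Bigr)\delta\le\Bigl(1+\frac{3R}\gamma\Bigr)\delta .$$

*In particular, $\delta\le\mu\le(1+3R/\gamma)\delta$ if $R$ is admissible.*

*Moreover, let $(Q,p,\beta)$ be optimal, let $H(Q)h=p$, and put $Y=U+TL(h)U$. Then $Z=YQY^T/\operatorname{tr}(YQY^T)$ has rank at most $q$ and satisfies $\operatorname{tr}SZ+R\|g(Z)\|\le\mu$.*

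The dependence on $\kappa$ can also be removed from the relative accuracy of $\epsilon_1$, except at a bounded number of scales.

**THEOREM 3.2.** *Let $R$ be finite and admissible, let $0<\nu\le\frac12$, and let $\delta\le\nu\gamma$. Suppose that $\delta$ lies in none of the intervals*

$$\Bigl(\frac{\nu^2\gamma^2\sigma_j^2}{\Gamma},\ \frac{R^2\sigma_j^2}{\nu^2\gamma}\Bigr),\qquad j=1,\dots,m.$$

*Then $\delta\le\epsilon_1(x,R)\le[1+12\nu(1+R/\gamma)]\,\delta$.*

The endpoints of each nonempty interval have ratio $R^2\Gamma/(\nu^4\gamma^3)$. Thus the $\sigma_j$ affect the location of the exceptional scales, but not their width.

## 4. SHARPNESS

The first result shows that the exponent in Theorem 2.1 is exact. It also shows that the eigenvectors in $U$ alone cannot improve on the order $\sqrt\delta$.

**THEOREM 4.1.** *For every $k\ge1$ there is a family with $m=1$ and unique minimizer $0$, together with constants $\gamma,c>0$, such that for all small $x\ne0$ and all admissible $R$,*

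$$\epsilon_0(x,R)\ge cR\sqrt\delta,\qquad\epsilon_k(x,R)\ge\delta+c\,\delta^{k+1}.$$

As $\delta\to0$, the factor $1+(2R+\mu)/\gamma$ in Theorem 3.1 tends to $1+2R/\gamma$. No test based on the same data can have a smaller factor.

**THEOREM 4.2.** *Let $\gamma,R\in(0,\infty)$ and $\rho<1+2R/\gamma$. There are two families satisfying (1.2), each with a minimizer within distance $R$ of $x=0$, that have the same $A(0)$ and the same products $A_iU$, and whose gaps at $0$ satisfy $\delta_-\ge\rho\,\delta_+>0$. Both gaps can be made arbitrarily small.*

Indeed, an upper bound on the gap computed from these data must be at least $\delta_-$ for both families.

## APPENDIX

Put

$$P=UU^T,\qquad N=\gamma P+S(I-P),\qquad K=(I-P)W.$$

On matrices of the size of $W$ we also use the inner product $\langle X,Y\rangle_N=\langle X,NY\rangle$ and its norm $\|\cdot\|_N$. Let $\mathcal M_k$ be the space of such matrices whose columns lie in $\mathcal V_k$.

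The definitions give

$$S\preceq N,\qquad\gamma I\preceq N\preceq\Gamma I,\qquad N^{-1}=\gamma^{-1}P+T,\qquad TS=ST=I-P .$$

Hence, for $B\in\mathcal B$,

$$\|TBX\|_N\le\|N^{-1}BX\|_N\le\gamma^{-1}\|B\|\,\|X\|_N,\qquad N^{-1}BPW\in\mathcal M_1.\tag{A.1}$$

Since $WW^T$ solves (2.3), we have $\langle W,A(y)W\rangle=\lambda^*$ for every $y$. Therefore

$$\langle W,SW\rangle=\delta,\qquad\gamma\|K\|_F^2\le\|K\|_N^2=\langle K,SK\rangle\le\delta,\qquad\|SW\|_F^2\le\Gamma\delta.\tag{A.2}$$

We need two lemmas for Theorem 2.1. The first takes the place of a growth condition.

**LEMMA A.1.** *Let $\mathcal X=\{BW:B\in\mathcal B\}$. Every $X\in\mathcal X$ equals $BW$ for some $B\in\mathcal B$ with $\|B\|\le\kappa\|X\|_F$. If $x+h^*$ is a minimizer of (1.1), then*

$$SW=[L(h^*)+\delta I]W\in\mathcal X.\tag{A.3}$$

*Proof.* Write $X=[L(h)+tI]W$ with $h$ orthogonal to the kernel of $h\mapsto L(h)W$. Since $g(WW^T)=0$, the matrices $L(h)W$ and $W$ are orthogonal. Thus $\|X\|_F^2=\|L(h)W\|_F^2+t^2$, and

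$$\|L(h)+tI\|\le\|h\|+|t|\le\sigma^{-1}\|L(h)W\|_F+|t|\le\kappa\|X\|_F .$$

The matrix $C=\lambda^*I-A(x+h^*)$ is positive semidefinite and satisfies $\langle W,CW\rangle=0$, so $CW=0$. Since $S=C+L(h^*)+\delta I$, (A.3) follows. ∎

The second lemma is a standard type of estimate for oblique projections.

**LEMMA A.2.** *Let $\mathcal M$ and $\mathcal Y$ be subspaces of a Euclidean space, and let $0\le\tau<1$. Suppose that $\operatorname{dist}(y,\mathcal M)^2\le\tau\|y\|^2$ for all $y\in\mathcal Y$. Then for each $w$ there is $e\perp\mathcal Y$ with $w-e\in\mathcal M$ and*

$$\|e\|^2\le\operatorname{dist}(w,\mathcal M)^2/(1-\tau).$$

*Proof.* Let $\Pi$ be the orthogonal projector onto $\mathcal M$, and let $e_0=w-\Pi w$. For $y\in\mathcal Y$ we have $\|\Pi y\|^2\ge(1-\tau)\|y\|^2$, and so

$$|\langle e_0,y\rangle|=|\langle e_0,y-\Pi y\rangle|\le\sqrt{\tau/(1-\tau)}\;\|e_0\|\,\|\Pi y\| .$$

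Thus $\Pi y\mapsto\langle e_0,y\rangle$ is a well defined linear functional on $\Pi\mathcal Y$. It is represented by some $d\in\Pi\mathcal Y$ with $\|d\|^2\le\tau\|e_0\|^2/(1-\tau)$. For $y\in\mathcal Y$ we then have $\langle d,y\rangle=\langle d,\Pi y\rangle=\langle e_0,y\rangle$. Take $e=e_0-d$, and note that $\|e\|^2=\|e_0\|^2+\|d\|^2$. ∎

*Proof of Theorem 2.1.* Since $\lambda_{\mathcal V_k}\le\lambda_1$, the right side of (2.2) is at most $\lambda^*$ for admissible $R$. This proves (a) and the first inequality in (2.5).

For (b), we first approximate $W$ in $\mathcal M_k$. By Lemma A.1 and (A.2), there is $B\in\mathcal B$ with

$$BW=SW,\qquad\|B\|\le\kappa\sqrt{\Gamma\delta}=\gamma\sqrt\tau .$$

Then $K=TSW=TBW=TBPW+TBK$. By induction on $k$,

$$W-\sum_{j=0}^k(TB)^jPW=(TB)^kK=(TB)^{k+1}W.\tag{A.4}$$

The sum belongs to $\mathcal M_k$. Hence (A.1) and (A.2) give

$$\operatorname{dist}_N(W,\mathcal M_k)^2\le\tau^k\delta.$$

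Next we make the error orthogonal to $\mathcal X$. Let $\mathcal Y=N^{-1}\mathcal X$ and $Y\in\mathcal Y$. By Lemma A.1, $Y=N^{-1}B'W$ for some $B'\in\mathcal B$ with

$$\|B'\|\le\kappa\|NY\|_F\le\kappa\sqrt\Gamma\,\|Y\|_N .$$

Since $k\ge1$, the matrix $N^{-1}B'PW$ lies in $\mathcal M_k$. Therefore

$$\operatorname{dist}_N(Y,\mathcal M_k)\le\|N^{-1}B'K\|_N\le\gamma^{-1}\|B'\|\sqrt\delta\le\sqrt\tau\,\|Y\|_N .$$

Apply Lemma A.2 in the inner product $\langle\cdot,\cdot\rangle_N$. It yields $E$ such that

$$W-E\in\mathcal M_k,\qquad\|E\|_N^2\le\eta,\qquad\langle E,X\rangle=0\quad\text{for all }X\in\mathcal X .$$

The space $\mathcal X$ contains $W$, every $A_iW$, and $SW$. So all cross terms vanish when we expand $\tilde Z=(W-E)(W-E)^T$, and

$$\operatorname{tr}\tilde Z=1+\|E\|_F^2,\qquad\operatorname{tr}S\tilde Z=\delta+\langle E,SE\rangle,\qquad g(\tilde Z)=g(EE^T).$$

Here $\langle E,SE\rangle\le\eta$ and $\|g(EE^T)\|\le\|E\|_F^2\le\eta/\gamma$. Since $\operatorname{tr}\tilde Z\ge1$, the matrix $Z=\tilde Z/\operatorname{tr}\tilde Z$ satisfies (2.4), and (2.5) follows. ∎

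We prove Theorem 2.3 before Theorem 2.2, which uses it.

*Proof of Theorem 2.3.* Let $B=L(h)+tI$ and $r=\|h\|$. The hypothesis implies that $v^TBv\le v^TSv$ for all $v\in\mathcal V_1$. Taking $v=u_1$ gives $t\le r$, so $-rI\preceq B\preceq2rI$.

The matrix $S$ is positive definite on $\ker P$. Hence any $w\in\mathbb R^n$ can be written as $w=u+v+e$, where $u=Pw$, $v\in\mathcal V_1\cap\ker P$, and $e\in\ker P$ is $S$-orthogonal to $\mathcal V_1\cap\ker P$. Then $e^TBu=e^TS(TBu)=0$. Consequently

$$\begin{aligned}w^TBw&=(u+v)^TB(u+v)+(v+e)^TB(v+e)-v^TBv\\&\le(u+v)^TS(u+v)+2r\|v+e\|^2+r\|v\|^2 .\end{aligned}$$

Since $w^TSw=u^TSu+v^TSv+e^TSe$, each of $(u+v)^TS(u+v)$, $\gamma\|v+e\|^2$, and $\gamma\|v\|^2$ is at most $w^TSw$. Thus $B\preceq(1+3r/\gamma)S$, which says that $A(x+\theta h)\preceq(\lambda_1(x)-\theta t)I$. ∎

*Proof of Theorem 2.2.* (a) The sublevel sets of a finite convex function with a unique minimizer shrink to that point. So, for small $\delta$, every $y$ with $\lambda_1(y)\le\lambda_1(x)$ satisfies $\|y-x\|\le\gamma/4$.

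Suppose that $\lambda_{\mathcal V_k}(x+h)\le\lambda_1(x)$. Theorem 2.3 with $t=0$ gives $\theta\|h\|\le\gamma/4$, that is, $\|h\|\le\gamma$. By (2.2), $\epsilon_k(x,\infty)=\epsilon_k(x,\gamma)$. The radius $\gamma$ is admissible and $x$ stays in a bounded set, so (2.5) gives the claim.

(b) Let $\mathcal F$ be the sum of the ranges of the feasible matrices in (2.3). An average $Z_0$ of finitely many of them has range $\mathcal F$. Compression to $\mathcal F$ leaves (2.3) unchanged, so $\inf\lambda_{\mathcal F}=\lambda^*$.

Let $\mathcal L\subset\mathbb R^m$ be the image under $g$ of the symmetric matrices with range in $\mathcal F$. If $h\perp\mathcal L$, then the compression of $L(h)$ to $\mathcal F$ vanishes. If $\mathcal L=\{0\}$, the compressed family is therefore constant, and $\mathcal E=\{0\}$ gives $\ell(x)=\lambda^*$. Assume from now on that $\mathcal L\ne\{0\}$.

Adding a large multiple of $Z_0$ shows that every element of $\mathcal L$ equals $g(Z)$ for some $Z\succeq0$ with range in $\mathcal F$. Hence, relative to $\mathcal L$, the origin is interior to the convex hull of $\{g(vv^T):v\in\mathcal F,\ \|v\|=1\}$. Steinitz's theorem [3] states that an interior point of the convex hull of a set in $\mathbb R^d$ is interior to the convex hull of at most $2d$ points of that set. Let $\mathcal E$ be spanned by the corresponding vectors $v$. Then $\dim\mathcal E\le2m$, and for some $c>0$,

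$$\lambda_{\mathcal F}(y)\ge\lambda_{\mathcal E}(y)\ge c\|y\|-\|A_0\|\qquad(y\in\mathcal L).$$

In particular, $\lambda_{\mathcal F}$ attains its infimum. Choose $r>0$ so that the right side exceeds $\lambda^*+1$ when $\|y\|>r$.

The inequality $\ell(x)\le\lambda^*$ is clear. For the other bound, let $\delta\le1$ and put $\delta'=\lambda_{\mathcal F}(x)-\lambda^*\le\delta$. Projecting $x$ and $y$ onto $\mathcal L$ changes neither $\delta'$ nor $\ell(x)$, so we may assume that $x,y\in\mathcal L$. Then $\|x\|\le r$.

Apply (2.2) and (2.5) to the compressed family with $R=2r$. For small $\delta'$ we obtain $\lambda_{\mathcal V_k'}(y)\ge\lambda^*-C(\delta')^{k+1}$ whenever $\|y\|\le r$, with $C$ independent of $x$. For $\|y\|>r$ we have $\lambda_{\mathcal E}(y)>\lambda^*$. Hence $\ell(x)\ge\lambda^*-C\delta^{k+1}$. ∎

*Proof of Theorem 3.1.* The minimum is attained, since the feasible sublevel sets of (3.1) are compact. Let $(Q,p,\beta)$ be optimal. By (3.2), the equation $H(Q)h=p$ is solvable, and every solution has $h^TH(Q)h\le\beta$.

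Put $\tilde Z=YQY^T$ and $Z'=TL(h)UQU^TL(h)T$. Since $T^2\preceq T/\gamma$, we have $\|g(Z')\|\le\operatorname{tr}Z'\le\beta/\gamma$. Expanding $\tilde Z$, and using $TU=0$, $TSU=0$, and $TST=T$, we get

$$\begin{aligned}\operatorname{tr}\tilde Z&=1+\operatorname{tr}Z'\ge1,\\ \operatorname{tr}S\tilde Z&=\operatorname{tr}(SUQU^T)+h^TH(Q)h,\\ g(\tilde Z)&=g(UQU^T)+2p+g(Z').\end{aligned}$$

Hence $\operatorname{tr}SZ+R\|g(Z)\|\le\mu$. As $Z\in\mathcal D(\mathcal V_1)$, this also proves $\epsilon_1(x,R)\le\mu$.

For the upper bound, put

$$Q_0=U^TWW^TU,\qquad(p_0)_i=\langle K,A_iPW\rangle,\qquad\beta_0=\langle K,SK\rangle .$$

For this triple, the block matrix in (3.2) is the Gram matrix of $TA_1PW,\dots,TA_mPW,K$ for the semidefinite form $\langle\cdot,S\,\cdot\rangle$. It is therefore positive semidefinite. Moreover,

$$\operatorname{tr}(SUQ_0U^T)+\beta_0=\delta,\qquad g(UQ_0U^T)+2p_0=-g(KK^T),$$

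where the second identity is the expansion of $g(WW^T)=0$.

By (A.2), the value of (3.1) at this triple is at most $(1+2R/\gamma)\delta$, and $\operatorname{tr}Q_0=1-\|K\|_F^2\ge1-\delta/\gamma$. If $\delta<\gamma$, dividing the triple by $\operatorname{tr}Q_0$ gives a feasible point. Hence

$$(1-\delta/\gamma)\,\mu\le(1+2R/\gamma)\,\delta .$$

This holds trivially if $\delta\ge\gamma$, and it rearranges to the second inequality of the theorem. Finally, the choice $UQU^T=u_1u_1^T$, $p=0$, $\beta=0$ shows that $\mu\le R$, which gives the third. ∎

*Proof of Theorem 3.2.* The lower bound is Theorem 2.1(a). For the upper bound we may assume that $\delta>0$, by Theorem 3.1. The hypothesis says that each $j$ satisfies

$$\sigma_j\ge\frac{\sqrt{\Gamma\delta}}{\nu\gamma}\qquad\text{or}\qquad\sigma_j\le\frac{\nu\sqrt{\gamma\delta}}R .$$

Let $x+h^*$ be a minimizer with $\|h^*\|\le R$. Write $h^*=h'+h''$, where $h'$ is the projection onto the right singular vectors for which the first inequality holds. The matrices $L(h')W$, $L(h'')W$, and $W$ are mutually orthogonal. So (A.2) and (A.3) give $\|L(h')W\|_F\le\sqrt{\Gamma\delta}$. It follows that

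$$\|h'\|\le\nu\gamma,\qquad\|L(h'')W\|_F\le\nu\sqrt{\gamma\delta}.$$

By (A.3) and $K=TSW$,

$$W-PW-TL(h')PW=T[L(h')+\delta I]K+TL(h'')W .$$

By (A.1), (A.2), and $\|TX\|_N\le\|X\|_F/\sqrt\gamma$, the right side has $N$-norm at most $3\nu\sqrt\delta$. Let $W-E$ be the $N$-orthogonal projection of $W$ onto $\mathcal M_1$. Then $\|E\|_N\le3\nu\sqrt\delta$.

Orthogonality and (A.1) give $PE=0$ and $\langle E,BPW\rangle=0$ for all $B\in\mathcal B$. Since $K-E\in\mathcal M_1$, we also have $\|2K-E\|_N\le2\|K\|_N\le2\sqrt\delta$.

Let $\|h\|\le R$ and $C=A(x+h)-\lambda^*I=\delta I-S+L(h)$. Then $\pm C\preceq(1+R/\gamma)N$ and $\langle W,CW\rangle=\langle E,CPW\rangle=0$. Hence

$$\langle W-E,C(W-E)\rangle=-\langle E,C(2K-E)\rangle\ge-6\nu(1+R/\gamma)\delta .$$

Also, $\|W-E\|_F^2\ge\|PW\|_F^2\ge1-\delta/\gamma\ge\frac12$. Thus $\lambda_{\mathcal V_1}(x+h)\ge\lambda^*-12\nu(1+R/\gamma)\delta$, and (2.2) completes the proof. ∎

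*Proof of Theorem 4.1.* Take a space with an orthonormal basis $e_w$ indexed by the words $w$ of length at most $2k$ in the letters $1,2$. Define $J_ie_w=e_{iw}$, with $J_ie_w=0$ for words of length $2k$. Let $X_i=J_i+J_i^T$ and $M=3I+X_2$, so that $I\preceq M\preceq5I$.

A product of at most $k$ factors, each equal to $MX_1$ or $M$, maps $e_\emptyset$ to $e_w$ plus a combination of basis vectors with shorter words. Here $w$ is obtained by writing $21$ for $MX_1$ and $2$ for $M$. Distinct products give distinct words, so these images are linearly independent.

Put $b=M^{-1}e_\emptyset$, $\gamma=1/10$, and

$$A_0=\begin{bmatrix}0&0\\0&-M^{-1}\end{bmatrix},\qquad A_1=\alpha\begin{bmatrix}0&b^T\\b&X_1\end{bmatrix},$$

where $\alpha>0$ is chosen so that $\|A_1\|=1$. Let $e$ be the first coordinate vector. For small $x$ we have $q=1$, the matrix $T$ and a unit leading eigenvector $u$ depend analytically on $x$, and

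$$\lambda_1(x)=\alpha^2(b^TMb)x^2+O(x^3).$$

By convexity, $0$ is the unique minimizer. So $\lambda^*=0$, and we may take $W=e$. Since $\epsilon_0(x,R)=R|\lambda_1'(x)|$, the first bound follows.

Consider $u$ together with the vectors $\pi TA_1u$, where $\pi$ is a product of at most $k$ factors $TA_1$ or $T$. At $x=0$ we have $T=\operatorname{diag}(0,M)$, so these vectors are linearly independent by the observation above. Let $\mathcal W$ be spanned by $u$ and those vectors for which $\pi$ has at most $k-1$ factors. Then $\mathcal W$ depends continuously on $x$ near $0$, and at $x=0$ it does not contain $(TA_1)^{k+1}e$. Also $\mathcal V_k\subset\mathcal W$, because $Tu=0$.

Identity (A.4) requires only that $BW=SW$, so it holds with $B=\delta I-xA_1=-xA_1+O(x^2)$. Therefore

$$\operatorname{dist}(e,\mathcal V_k)\ge\operatorname{dist}\bigl((TB)^{k+1}e,\mathcal W\bigr)\ge c_1|x|^{k+1}$$

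for some $c_1>0$ and all small $x$. Every unit vector $v\in\mathcal V_k$ then satisfies

$$v^TA_0v\le-\tfrac15\bigl[1-(v^Te)^2\bigr]\le-\tfrac15c_1^2|x|^{2k+2}.$$

Taking $h=-x$ in (2.2) gives the second bound. ∎

*Proof of Theorem 4.2.* Choose $c>\gamma$ and $0<b<d<R$ with $1+2b/c>\rho$. For small $a>0$, let

$$A_\pm(y,z)=\begin{bmatrix}2ay+a^2z&y&0\\y&-c\mp z&0\\0&0&-d-z\end{bmatrix}.$$

The linear part has norm at most $2|y|+|z|$. Hence (1.2) holds in the coordinates $x=\sqrt{1+4a}\,(y/\sqrt a,\ z)$. At $x=0$ the largest eigenvalue is $0$. Since $c>\gamma$, the second row of $U$ vanishes, so the products $A_iU$ agree for the two families.

For $v=(1,-a,0)^T$ we have $v^TA_+(y,z)v=-ca^2$ identically. At $(y,z)=(-ca/(1+a^2),0)$, the vector $v$ is an eigenvector of $A_+$, and it is the leading one for small $a$. This point is therefore a minimizer. It has $\|x\|=O(\sqrt a)$, and

$$\delta_+=\frac{ca^2}{1+a^2}.$$

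If $A_-(y,z)\preceq0$, then $-d\le z\le c$ and $y^2\le(c+d)\,|2ay+a^2z|$, so $y=O(a)$. Thus the second family has a minimizer. The $(1,1)$ entry shows that $\delta_-=O(a^2)$.

If $z>0$ at a minimizer, replace $z$ by $0$. This decreases the leading $2\times2$ block in the semidefinite order, and the last diagonal entry becomes $-d<-\delta_-$. So there is a minimizer with $-d\le z\le0$, and it has $\|x\|\le d+o(1)<R$.

Finally, at $(y,z)=(-a(c+b),-b)$ the largest eigenvalue of $A_-$ is $-a^2(c+2b)+O(a^4)$. Hence $\liminf_{a\to0}\delta_-/\delta_+\ge1+2b/c>\rho$. ∎
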